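# Scale Weight Decay or Fail to Anneal: The Weight-Norm Law of Muon on Normalized Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a scale-invariant loss, weight decay cannot move the minimizer, and it is usually regarded as a harmless way to set the weight norm. We show that for Muon it can decide whether training converges. To each stable, unbiased minimizer we attach an explicit number $\delta$, its effective dimension. Let the learning rate decay as $t^{-p}$ with $0<p<1$. With constant weight decay, the minimizer is locally attracting if $p>2/\max(\delta,2)$, and convergence to it has probability zero if $p$ is below this value. Scaled weight decay exactly halves the threshold. Every real $\delta$ occurs, already for streaming eigenvector problems with bounded symmetric noise. On some of these problems constant decay fails almost surely from every initialization, while scaled decay converges locally for every $p>1/2$. Among the steepest descent methods that we treat, only the Euclidean ones are immune. We also derive the steady-state law: the rescaled squared weight norm converges to a chi-squared distribution with $\delta$ degrees of freedom.

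## 1 Introduction

Pre-training runs now last for hundreds of thousands of steps, and over such horizons weight decay largely determines the size of the weights. In decoupled form [2], the update is
$$W_{t+1}=(1-\varphi_t)W_t-\eta_tO_t,\tag{1}$$
where $\eta_t$ is the learning rate and $O_t$ is the optimizer's direction. *Constant* decay takes $\varphi_t=\lambda\eta_t$. *Scaled* decay, introduced by Defazio [4], takes $\varphi_t=\lambda\eta_t^2/\eta_{\max}$. Apte [1] combines the scaled rule with Muon [3] and reports savings of up to 30% in training steps.

Two explanations are offered in [1]. The first is that constant decay displaces the minimizer, while scaled decay is summable under the Robbins–Monro conditions. This argument has no force for normalized layers, where shrinking $W$ leaves the loss unchanged. The accompanying convergence theorems do not cover such layers either, since a nonconstant scale-invariant loss is not globally smooth.

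The second explanation is that scaled decay holds the weight norm steady. Here the difficulty is that Muon's direction, unlike the gradient, is not orthogonal to the weights. The analysis in [1] fits their alignment to measurements. Wen et al. [5] compute it for independent isotropic Gaussian gradients, with no loss being optimized. This leaves the following question.

> *When Muon optimizes an actual scale-invariant loss, what law does the weight norm follow, and can the choice of decay rule decide whether training converges?*

We answer both parts near an isolated minimizing direction. We allow momentum and anisotropic noise that depends on the weights.

- **A separation.** On some eigenvector problems with symmetric noise, constant decay fails almost surely from every initialization, while scaled decay converges locally. Such problems exist exactly when the optimizer's norm is not Euclidean (Theorem 3.1).
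- **A sharp threshold.** One number $\delta$ determines the critical annealing exponent, and scaled decay halves this exponent (Theorem 3.2).
- **The steady-state law.** The squared norm is of order $\eta_t^2/\varphi_t$, with an explicit limiting distribution (Theorem 4.1).

## 2 Muon and Its Effective Dimension

Let $\mathcal E=\mathbb R^{m\times n}$, with Frobenius norm $|\cdot|$. The samples $\xi_t$ are independent and identically distributed. The sample losses satisfy $\ell(cW;\xi)=\ell(W;\xi)$ for $c>0$, and $f=\mathbb E\ell$. Muon uses (1) with
$$M_t=\beta M_{t-1}+\nabla\ell(W_t;\xi_t),\qquad O_t=\Psi(M_t),\qquad 0\le\beta<1.$$
We take $\eta_t=\eta_{\max}t^{-p}$ with $0<p<1$ and $0<\lambda\eta_{\max}\le1/2$. Then
$$\varphi_t=\lambda\eta_{\max}t^{-q},\qquad q=p\ \text{(constant decay)},\qquad q=2p\ \text{(scaled decay)}.$$
A run starts at some time $s\ge1$ from a fixed $W_s\ne0$, with $M_{s-1}=0$. A run that hits the origin is stopped and counted as a failure.

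Fix a unit matrix $U$, and let $P$ be the orthogonal projection onto $T=U^\perp$.

**(A1) Optimizer.** The map $\Psi$ is bounded, odd and invariant under positive scaling. It is real-analytic outside a real algebraic cone $\mathcal Z$ of codimension at least five. Outside $\mathcal Z$ we have $\langle M,\Psi(M)\rangle>0$ and $|D^j\Psi(M)|\le C\,\mathrm{dist}(M,\mathcal Z)^{-j}$ for $j\le3$.

This covers the standard Newton–Schulz map applied to $M/|M|$ when $mn\ge5$. It also covers the exact polar factor when $|m-n|\ge4$ (Appendix A).

**(A2) Noise.** The derivatives of $\ell$ up to order four are bounded on the unit sphere, uniformly in $\xi$. For $W$ near $U$, the gradient $\nabla\ell(W;\xi)$ has a uniformly bounded density on $W^\perp$.

For $z\in T$, define the gradient and the mean update at the frozen weights $U+z$:
$$\gamma(z,\xi)=\nabla\ell(U+z;\xi),\qquad \mu(z)=\mathbb E\,\Psi\Big(\sum_{j\ge0}\beta^j\gamma(z,\xi_{-j})\Big).$$

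**(A3) Unbiased and stable equilibrium.** We have $\mu(0)=0$, and all eigenvalues of $J=PD\mu(0)$ have positive real part.

We call the noise *symmetric* if the random functions $\ell-f$ and $f-\ell$ have the same law. A minimizer $U$ is *nondegenerate* if $\nabla^2f(U)$ is positive definite on $T$.

**Lemma 2.1.** *Assume (A1) and (A2), and let $\Psi=\nabla\mathcal N$ for a norm $\mathcal N$. If the noise is symmetric and $U$ is a nondegenerate minimizer, then (A3) holds.*

The polar factor is the case where $\mathcal N$ is the nuclear norm.

We now define the effective dimension. With the weights frozen at $U$, put
$$g_t=\gamma(0,\xi_t),\quad L_t=\nabla^2\ell(U;\xi_t),\quad \bar M_t=\sum_{j\ge0}\beta^jg_{t-j},\quad \bar O_t=\Psi(\bar M_t).$$
The long-run covariance of the updates and the drift induced by momentum are
$$\Gamma=\sum_{j\in\mathbb Z}\mathbb E[\bar O_0\otimes\bar O_j],\qquad b=\sum_{j\ge1}\sum_{i=1}^j\beta^{j-i}\,\mathbb E\big[D\Psi(\bar M_j)L_i\bar O_0\big].$$
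By (A3), there are a unique $v\in\mathcal E$ and a unique symmetric operator $S$ on $T$ with
$$\langle v,U\rangle=1,\qquad D\mu(0)^\top v=0,\qquad JS+SJ^\top=P\Gamma P.$$
Let $\mathcal H$ be the Hessian of $\langle v,\mu(z)\rangle$ at $z=0$. Define
$$\sigma^2=\langle v,\Gamma v\rangle,\qquad \kappa=\sigma^2+2\langle v,b\rangle-\operatorname{tr}(S\mathcal H),\qquad \delta=\kappa/\sigma^2.\tag{2}$$
We set $\delta=\infty$ if $\sigma=0<\kappa$, and we exclude the degenerate case $\kappa\le0=\sigma$.

The proofs show that the weight norm has the drift and variance of the radius of a $\delta$-dimensional random walk. An isotropic walk in $\mathcal E$ has dimension $mn$. When a loss is being optimized, $\delta$ can be unrelated to $mn$.

## 3 Convergence Theory

Write $\widehat W_t=W_t/|W_t|$, and say that a run *converges* if $\widehat W_t\to U$.

- $U$ is **attracting** if it has a neighborhood such that a run started there at time $s$ converges with probability tending to one as $s\to\infty$.
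- $U$ is **unreachable** if there is $c>0$ such that every run almost surely either hits the origin or satisfies $\limsup_t|\widehat W_t-U|\ge c$. The constant $c$ must not depend on $\eta_{\max}$, $\lambda$ or the start.

### 3.1 Constant weight decay can fail from every initialization

A *streaming eigenvector problem* has sample losses
$$\ell(W;\xi)=\frac{\langle W,R_\xi W\rangle}{2|W|^2},$$
where $R_\xi$ is a bounded random self-adjoint operator on $\mathcal E$.

**Theorem 3.1.** *Let $\Psi=\nabla\mathcal N$ satisfy (A1), where $\mathcal N$ is a norm, and fix any $\beta\in[0,1)$.*

*(a) Suppose $\mathcal N$ does not come from an inner product. This includes exact Muon with $\min(m,n)\ge2$ and $|m-n|\ge4$. For every $d\in\mathbb R$ there is a streaming eigenvector problem with symmetric noise whose only minimizing directions $\pm U$ are nondegenerate, satisfy (A2) and (A3), and have $\delta=d$. If $d\le2$, then:*

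- *Under constant decay, for every $p\in(0,1)$ there is $c>0$ such that every run almost surely either hits the origin or satisfies $\limsup_t f(W_t)\ge\min f+c$. This holds for all $\eta_{\max}$ and $\lambda$.*
- *Under scaled decay, $U$ is attracting for every $p\in(1/2,1)$.*

*(b) Suppose $\mathcal N$ comes from an inner product. Then every nondegenerate minimizer with symmetric noise satisfying (A2) is attracting under both rules, for every $p\in(0,1)$.*

The proof is in Appendix D. The failure is not a bias of the optimizer, since the mean update vanishes at the minimizer and pulls toward it nearby. Instead, fluctuations around the minimizer produce a slow inward drift. The norm repeatedly falls to the order of $\eta_t$, so annealing the learning rate does not anneal the relative step $\eta_t/|W_t|$.

### 3.2 Scaled weight decay halves the critical exponent

**Theorem 3.2.** *Assume (A1)–(A3), and set*
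$$p_c=\frac{2}{\max(\delta,2)}\ \text{ for constant decay},\qquad p_c=\frac{1}{\max(\delta,2)}\ \text{ for scaled decay}.$$
*If $p>p_c$, then $U$ is attracting. If $p<p_c$, then $U$ is unreachable.*

The proof is in Appendix B. The threshold can be understood as follows. For $\delta>2$ the typical relative step is of order $\sqrt{\varphi_t}$, and the norm relaxes over $1/\varphi_t$ steps. During one such period, the relative step grows to constant size with probability about $\varphi_t^{(\delta-2)/2}$. These excursions eventually stop when $\sum_t\varphi_t^{\delta/2}<\infty$.

For $\delta\le2$, the threshold of scaled decay is $p_c=1/2$. This is the Robbins–Monro boundary, so on these problems the summability condition that motivates [1] is sharp.

## 4 Weight Norms under Constant and Scaled Weight Decay

Let $\chi^2_\delta$ denote the Gamma distribution with shape $\delta/2$ and scale $2$. When $\delta=\infty$, read $\sigma^2\chi^2_\delta$ as the constant $\kappa$.

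**Theorem 4.1.** *Assume (A1)–(A3), $\delta>2$ and $2/\delta<q<1$. For any run that converges with positive probability, conditionally on convergence,*
$$\frac{2\varphi_t|W_t|^2}{\eta_t^2}\ \Longrightarrow\ \sigma^2\chi^2_\delta .$$

The two rules therefore behave as follows.

| Rule | Range of $p$ | Asymptotic law of the squared norm |
|---|---|---|
| Constant | $2/\delta<p<1$ | $\dfrac{\eta_t}{2\lambda}\,\sigma^2\chi^2_\delta$ |
| Scaled | $1/\delta<p<1/2$ | $\dfrac{\eta_{\max}}{2\lambda}\,\sigma^2\chi^2_\delta$ |

Scaled decay gives a plateau whose limiting law has mean $\kappa\eta_{\max}/(2\lambda)$ and relative standard deviation $\sqrt{2/\delta}$. The alignment follows without any fitting.

**Corollary 4.2.** *In Theorem 4.1, let $\Psi$ be the polar factor and put $h_t=\eta_t/\prod_{i\le t}(1-\varphi_i)$. The average of $(1-\varphi_i)\langle W_i,O_i\rangle/\eta_i$ over $i<t$, with weights $h_i^2$, converges in conditional law to $\tfrac12\big(\min(m,n)-\sigma^2\chi^2_\delta\big)$.*

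In this averaged sense, the cosine between weights and update has scale $\eta_t/|W_t|\asymp\sqrt{\varphi_t}$. Under scaled decay this is linear in $\eta_t$, as measured in [1]. Under constant decay it scales as $\sqrt{\eta_t}$, whereas [1] fits a line with a nonzero intercept. The next result identifies when a true offset occurs.

**Proposition 4.3.** *Assume only (A1), (A2) and $q<1$. Almost surely on convergence, $\varphi_tW_t/\eta_t\to-\mu(0)$.*

If $\mu(0)\ne0$, convergence thus requires $\mu(0)=-aU$ with $a>0$. The norm then tends to $a/\lambda$ under constant decay, and to infinity under scaled decay with $p<1/2$. If $\mu(0)=0$, it tends to zero under constant decay. For $p<1/2$, the two finite positive limits extrapolated in [1] therefore cannot both occur at the same $U$ under our assumptions. The proofs for this section are in Appendix C.

## 5 Related Work

The equilibrium between weight decay and norm growth was studied by van Laarhoven [6], Wan et al. [7] and Kosson et al. [8]. Defazio [4] and Chou [9] used steady-state arguments to motivate decay proportional to $\eta_t^2$. For SGD, Arora, Li and Lyu [11] proved that norm growth tunes the learning rate automatically, and Li, Wang and Yu [13] analyzed a limiting diffusion with weight decay. These SGD results rely on the orthogonality of the gradient to the weights. We absorb decay into the step size as Li and Arora [12] do.

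The closest work besides [1] is that of Wen et al. [5]. They compute Muon's equilibrium second moment from the autocorrelation of its updates, assuming isotropic Gaussian gradients that do not depend on the weights. Graldi et al. [10] extend this calculation to Nesterov momentum started from an empty buffer. Such models have no restoring force and no weight-dependent noise. The interaction of these two effects is what produces Theorem 3.1.

Other known failures of Muon involve nonsmooth losses [15] or skewed sample gradients [16], and neither is present in Theorem 3.1. Hyperball [5] and MuonGS [14] control the radial motion directly. Our results give a reason for such control even when the noise is symmetric.

Our methods have classical sources. We use perturbed test functions and Poisson equations [17, 18]. We also use an approximate first integral of the mean dynamics, following Katzenberger [19] and Li, Wang and Arora [20]. The power test functions and the moment method for Gamma limits come from Lamperti [21]. The threshold parallels the Dvoretzky–Erdős test [22], and anomalous dimensions are known for non-homogeneous random walks [23].

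## 6 Conclusion and Future Work

Near a stable, unbiased minimizer of a scale-invariant loss, one number governs both the shape of Muon's weight-norm distribution and the success of annealing. Scaled decay holds the norm at a plateau and halves the critical exponent. On some smooth problems it converges locally where constant decay fails almost surely.

The positive results are local and asymptotic, and they concern one weight matrix with an isolated minimizing direction. They do not explain the finite-horizon speed-up reported in [1]. We have not measured $\delta$ in language models, where it may be very large. The boundary $p=p_c$, manifolds of minimizers and the extension to AdamW remain open.

---

# Technical Appendices

Appendix A computes the drift of powers of the norm. Appendix B proves the threshold, Appendix C proves the norm laws, and Appendix D constructs the eigenvector problems.

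## A The Drift of the Weight Norm

Constants in this appendix do not depend on the schedule or the start.

### A.1 Coordinates

Let $\Pi_t=\prod_{i<t}(1-\varphi_i)$, $X_t=W_t/\Pi_t$ and $h_t=\eta_t/\Pi_{t+1}$. Then $X_{t+1}=X_t-h_tO_t$. With $\omega_t=\varphi_t+1/t$, we have $h_{t+1}/h_t=1+O(\omega_t)$.

When $\langle W_t,U\rangle>0$, write
$$X_t=\rho_t(U+z_t),\quad z_t\in T,\qquad \theta_t=h_t/\rho_t,\qquad y_t=\beta\langle W_t,U\rangle M_{t-1}.$$
These quantities are determined by the samples before time $t$, and $\mathbb E_t$ denotes conditioning on those samples. Put $\tilde M_t=y_t+\gamma(z_t,\xi_t)$ and $o_t=\langle O_t,U\rangle$. Scale invariance gives $O_t=\Psi(\tilde M_t)$ and
$$\rho_{t+1}=\rho_t(1-\theta_to_t),\quad z_{t+1}=\frac{z_t-\theta_tPO_t}{1-\theta_to_t},\quad y_{t+1}=\beta(1-\varphi_t)(1-\theta_to_t)\tilde M_t.\tag{3}$$

Let $\bar\beta=(1+\beta)/2$, let $G$ bound $|\gamma|$, and set $y_{\max}=G/(1-\bar\beta)$. Call time $t$ **$r$-good** if $\rho_t>0$, $|z_t|\le r$, $\theta_t\le r$ and $|y_t|\le y_{\max}$. For small $r$, the first three conditions give $|y_{t+1}|\le\bar\beta(|y_t|+G)$. As long as they hold, the fourth is therefore reached in finite time and then preserved.

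### A.2 Smoothing by the noise

We first check (A1) for the polar factor when $m\ge n+4$. Take $\mathcal Z$ to be the rank-deficient matrices, which have codimension $m-n+1$. Then $\mathrm{dist}(M,\mathcal Z)=\sigma_{\min}(M)$, and
$$\mathrm{polar}(M)=\frac2\pi\int_0^\infty M(M^\top M+\tau^2I)^{-1}\,d\tau .$$
The $j$-th derivative of the integrand is $O((\sigma_{\min}+\tau)^{-j-1})$, which gives the derivative bounds. For Newton–Schulz take $\mathcal Z=\{0\}$, and note that the standard quintic is positive on $(0,\infty)$.

**Lemma A.1.** *For small $z$, the map $(z,y)\mapsto\Psi(y+\gamma(z,\xi))$ is Lipschitz into $L^1$. Its mean $\psi(z,y)$ has bounded, Lipschitz first and second derivatives, obtained by differentiating under the expectation. For every $y$, we have $P\Psi(y+\gamma(0,\xi))\ne0$ almost surely.*

*Proof.* Write $d(M)=\mathrm{dist}(M,\mathcal Z)$. In any ball of fixed radius, the $e$-neighborhood of an algebraic set of codimension $k$ has volume $O(e^k)$ for $e\le1$, uniformly in the center [25]. Thickening by $e$ in the normal direction shows that $\{d\le e\}$ meets any affine hyperplane, within such a ball, in area $O(e^4)$. By (A2),
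$$\sup_{z,y}\mathbb E\,d(y+\gamma(z,\xi))^{-3}<\infty.\tag{4}$$

For $j=1,2,3$, the Taylor polynomial of $\Psi$ at $M$ of degree $j-1$ approximates $\Psi(M+E)$ within $C(|E|/d(M))^j$, for every $E$. This is Taylor's theorem if $|E|\le d(M)/2$, and otherwise follows by bounding each term separately.

With (4), the case $j=1$ gives the first claim. The cases $j\le3$ give $\psi$ a quadratic expansion at every point with a uniform cubic remainder. The converse of Taylor's theorem then gives the second claim.

Finally, $x\mapsto\langle x,\Psi(y+x)\rangle$ is analytic on the connected set $T\setminus(\mathcal Z-y)$. It is positive far out along any direction in $T\setminus\mathcal Z$, so its zeros form a null set. ∎

### A.3 Averaging over the momentum

**Lemma A.2.** *Assume (A1) and (A2). Let $\Phi$ be smooth near $U$ and positively homogeneous of degree $\alpha$. There are an adapted process $V_t$ and a constant $\bar F$ with the following properties at $r$-good times, for small $r$. First, $V_i=\Phi(X_i)+O(\rho_t^\alpha\theta_t)$ for $i=t,t+1$. Second,*
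$$\frac{\mathbb E_tV_{t+1}-V_t}{\rho_t^\alpha}=-\theta_t\langle\nabla\Phi(U+z_t),\mu(z_t)\rangle+\theta_t^2\bar F+O\big(\theta_t^2(|z_t|+\theta_t)+\theta_t\omega_t\big).\tag{5}$$
*If $\mu(0)=0$, then $\bar F=\tfrac12\operatorname{tr}(\Gamma\nabla^2\Phi(U))+\langle\nabla\Phi(U),b\rangle$.*

*Proof.* Let $\mathsf P_z$ be the transition operator of the frozen chain $y\mapsto\beta(y+\gamma(z,\xi))$. Define
$$\chi(z,y)=\sum_{j\ge0}\big(\mathsf P_z^j\psi(z,y)-\mu(z)\big).$$
Couple the chain with a stationary copy driven by the same samples. After $j$ steps their difference, together with its derivatives in $(z,y)$, is $O(\beta^j)$ for bounded $y$. By Lemma A.1, the $j$-th summand is then $O(\beta^j)$ in $C^2$. Hence $\chi$ is $C^2$, and $\chi-\mathsf P_z\chi=\psi-\mu$.

Set $V_t'=\Phi(X_t)-h_t\langle\nabla\Phi(X_t),\chi(z_t,y_t)\rangle$, and drop the index $t$. By (3),
$$(z_{t+1},y_{t+1})=(z,\beta\tilde M)-\theta\,(PO,\,o\beta\tilde M)+O(\theta|z|+\theta^2+\omega).$$
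Expand $V'_{t+1}$ in $\theta$ and take expectations. After division by $\rho^\alpha$, the first-order terms of the increment sum to
$$-\theta\langle\nabla\Phi,\ \psi+\mathsf P_z\chi-\chi\rangle=-\theta\langle\nabla\Phi,\mu\rangle,$$
where derivatives of $\Phi$ are evaluated at $U+z$. Thus $V'$ satisfies (5) with $\bar F$ replaced by
$$F(z,y)=\mathbb E\Big[\tfrac12\nabla^2\Phi[O,O]+\nabla^2\Phi[O,\chi(z,\beta\tilde M)]+\big\langle\nabla\Phi,\,D\chi(z,\beta\tilde M)(PO,o\beta\tilde M)\big\rangle\Big].$$

The function $F$ is Lipschitz by Lemma A.1. Let $\bar F$ be the stationary mean of $F(0,\cdot)$, and let $\chi_2=\sum_{j\ge0}(\mathsf P_0^jF(0,\cdot)-\bar F)$, which is also Lipschitz. The expected increment of $\rho_t^\alpha\theta_t^2\chi_2(y_t)$ is
$$\rho^\alpha\theta^2\big(\bar F-F(0,y)+O(|z|+\theta+\omega)\big).$$
Therefore $V_t=V_t'+\rho_t^\alpha\theta_t^2\chi_2(y_t)$ has both properties.

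Suppose now that $\mu(0)=0$. In stationarity $\tilde M=\bar M_0$, and $\chi(0,\beta\bar M_0)=\sum_{j\ge1}\mathbb E[\bar O_j\mid\xi_i,\ i\le0]$. The first two terms of $F$ thus average to $\frac12\operatorname{tr}(\Gamma\nabla^2\Phi(U))$.

For the third term, differentiate the series for $\chi$ term by term. The contributions of $D\mu(0)P\bar O_0$ have mean zero. What remains is the inner product of $\nabla\Phi(U)$ with
$$\sum_{j\ge1}\mathbb E\,D\Psi(\bar M_j)\Big[\langle\bar O_0,U\rangle\beta^j\bar M_0+\sum_{i=1}^j\beta^{j-i}L_iP\bar O_0\Big].$$
Homogeneity gives $D\Psi(\bar M_j)\bar M_j=0$ and $L_iU=-g_i$. We may therefore replace $\beta^j\bar M_0$ by $\sum_{i=1}^j\beta^{j-i}L_iU$, and the sum equals $b$. ∎

### A.4 Powers of the norm

Put $\Lambda(\alpha)=\frac\alpha2\big(\kappa+(\alpha-2)\sigma^2\big)$.

**Lemma A.3.** *Assume (A1)–(A3). For each $\alpha\in\mathbb R$ and $\epsilon\in(0,1/2)$, there are $r,C>0$ and adapted processes $V^\pm$ such that, at $r$-good times, $|V_i^\pm/\rho_i^\alpha-1|\le\epsilon$ for $i=t,t+1$, and*
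$$\pm\big(\mathbb E_tV^\pm_{t+1}-V^\pm_t-\Lambda(\alpha)\rho_t^\alpha\theta_t^2\big)\le\rho_t^\alpha(\epsilon\theta_t^2+C\omega_t^2).\tag{6}$$

*Proof.* Let $Q$ and $B\succ0$ be the symmetric operators on $T$ that solve
$$QJ+J^\top Q=-\mathcal H,\qquad BJ+J^\top B=I.$$
Define
$$\Phi_1(\rho(U+z))=\rho\big(1+\langle v,z\rangle+\tfrac12\langle z,Qz\rangle\big).$$
Then $\nabla\Phi_1(U+z)=v+Qz+O(|z|^2)$ and $\nabla^2\Phi_1(U)=Q$. The definitions of $v$ and $Q$ give $\langle\nabla\Phi_1(U+z),\mu(z)\rangle=O(|z|^3)$.

The equations for $Q$ and $S$ give $\operatorname{tr}(\Gamma Q)=-\operatorname{tr}(S\mathcal H)$. For the test function $\Phi_1^\alpha$, we therefore have
$$\bar F=\tfrac\alpha2\operatorname{tr}(\Gamma Q)+\tfrac{\alpha(\alpha-1)}2\sigma^2+\alpha\langle v,b\rangle=\Lambda(\alpha).$$

Apply Lemma A.2 to $\Phi_1^\alpha\pm\epsilon'\rho^\alpha\langle z,Bz\rangle$. The first term in (5) becomes $\mp\epsilon'\theta|z|^2+O(\theta|z|^3)$, which has the required sign for small $r$. The constant $\bar F$ changes by $O(\epsilon')$. Choose $\epsilon'$ small, then $r$ small, and use $C\theta\omega\le\epsilon\theta^2/3+C'\omega^2$. ∎

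### A.5 Staying near the minimizer forces small steps

**Lemma A.4.** *Assume (A1) and (A2). For each small $r$ there is $r_1>0$ such that, almost surely on $\{\limsup_t|\widehat W_t-U|<r_1\}$, all late times are $r$-good.*

*Proof.* Let $\vartheta_t=\eta_t/|W_t|$. Near $U$ we have $\theta_t\le4\vartheta_t$, so it suffices to show that $\vartheta_t\le r/4$ eventually.

Call $t$ a *peak* if $\vartheta_t>r/4$ and $\vartheta_{t-j}\le\bar\beta^{-j}\vartheta_t$ for all earlier times $t-j$. If $\vartheta_t>r/4$, then any $i\le t$ maximizing $\bar\beta^{t-i}\vartheta_i$ is a peak, and $i\to\infty$ as $t\to\infty$. So it suffices to exclude infinitely many peaks.

The learning rate is decreasing, so at a peak
$$|y_t|\le G\sum_{j\ge1}\beta^j\,\vartheta_{t-j}/\vartheta_t\le G\sum_{j\ge1}(\beta/\bar\beta)^j.$$
By Lemma A.1 and compactness, there is $c_0>0$ such that $|PO_t|\ge c_0$ with conditional probability at least $1/2$ at every peak near $U$. If there are infinitely many such peaks, the conditional Borel–Cantelli lemma shows that this occurs at infinitely many of them.

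On the other hand, $\eta_tPO_t=(1-\varphi_t)PW_t-PW_{t+1}$. If $|PW_i|\le r_1|W_i|$ for $i=t,t+1$, this gives $c_0\vartheta_t\le r_1(2+C\vartheta_t)$. For small $r_1$, that contradicts $\vartheta_t>r/4$. ∎

## B Proof of the Convergence Threshold

Constants may now depend on the schedule and the start, but the radius $r$ does not. Let $\Sigma_t=\sum_{i<t}h_i^2$. When $q<1$, we have $h_{t+1}/h_t=1+\varphi_t+o(\varphi_t)$. The Stolz–Cesàro theorem then gives
$$\Sigma_t\sim\frac{h_t^2}{2\varphi_t},\qquad \sum_{i<t}h_i^2\Sigma_i^{j-1}\sim\frac{\Sigma_t^j}{j},\qquad \omega_t^2=o(h_t^2/\Sigma_t).\tag{7}$$

**Lemma B.1.** *Let $q<1$, let $j\ge0$ be an integer, and let $r$ be small enough depending on $j$. If $\tau\ge s$ is a stopping time and all times in $[s,\tau)$ are $r$-good, then $\mathbb E[\rho_{t\wedge\tau}^{2j};\tau>s]=O(\Sigma_t^j)$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Call the expectation $a_t$. It is finite because $\Psi$ is bounded. Summing (6) with $\alpha=2j$ gives
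$$a_t\le C+C\sum_{s\le i<t}h_i^2\Sigma_i^{j-1}+C\sum_{s\le i<t}\omega_i^2a_i .$$
By (7), there is $s'$ such that $a_t/\Sigma_t^j\le C'+\frac12\max_{s'\le i<t}a_i/\Sigma_i^j$ for all $t>s'$. So this ratio is bounded. ∎

### B.1 Attraction when $p>p_c$

There are two cases, and in each we choose exponents $a$ and $\nu$.

1. If $q\le1$, then $q\delta>2$. Choose $a\in(0,\delta-2)$ and $\nu\in(0,p)$ with $q(1+a/2)-a\nu>1$.
2. If $q>1$, then decay is scaled and $p>1/2$. Choose $a=1$ and $\nu\in(1/2,p)$.

Start near $U$ at a late time $s$. Let $\tau$ be the first time at which $\theta_t>t^{-\nu}$ or $|z_t|>r$. All times before $\tau$ are $r$-good.

**The relative step stays small.** Take $V^+$ from Lemma A.3 with $\alpha=-a$, and set $Y_t=(t^\nu h_t)^aV_t^+$. Up to and including time $\tau$, this is within a factor two of $(t^\nu\theta_t)^a$.

In case 1 we have $\Lambda(-a)<0$. With $\epsilon$ small, (6) gives, for $t<\tau$,
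$$\mathbb E_tY_{t+1}-Y_t\le t^{a\nu}\theta_t^a(C\omega_t-c\theta_t^2)\le C't^{a\nu}\omega_t^{1+a/2}.$$
In case 2, $t^\nu\eta_t$ is decreasing and $Y_t\le2$ before $\tau$, so
$$\mathbb E_tY_{t+1}-Y_t\le C(t^{-2\nu}+\omega_t^2+\varphi_t).$$
Both bounds are summable, and $Y_s\to0$ as $s\to\infty$ because $\nu<p$. Adding the tail sum of the bound to $Y_{t\wedge\tau}$ gives a nonnegative supermartingale. By the maximal inequality, $\mathbb P(\tau<\infty,\ \theta_\tau>\tau^{-\nu})\to0$.

**The direction converges.** Apply Lemma A.2 to $\Phi=\langle z,Bz\rangle$, and call the resulting process $Z_t$. For $t<\tau$,
$$Z_t=\langle z_t,Bz_t\rangle+O(\theta_t),\quad |Z_{t+1}-Z_t|\le C\theta_t,\quad \mathbb E_tZ_{t+1}-Z_t\le\theta_t(-cZ_t+Ct^{-\nu}).$$

Fix a small $l>0$ and a late time $i$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp(c'li^\nu Z_t)$ is a supermartingale for $t\ge i$, as long as $Z_t\ge l$ and $t<\tau$. Consider the event that $Z_i\in[l,2l]$ and $Z$ then reaches $3l$ by time $\tau$ without falling below $l$. Its probability is at most $\exp(-c'l^2i^\nu)$, which is summable in $i$.

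Choose $l$ so that $|z_\tau|>r$ forces $Z_\tau>3l$. Choose the initial neighborhood so that $Z_s<l$. Then $\mathbb P(\tau<\infty)\to0$ as $s\to\infty$.

On $\{\tau=\infty\}$ we have $\sum\theta_t=\infty$, because $\rho_t\le\rho_s+C\sum_{i<t}h_i$ and $\sum h_i=\infty$. For any $l>0$, the negative drift therefore prevents the bounded process $Z$ from remaining above $l$ forever. By Borel–Cantelli, it rises from $l$ to $3l$ only finitely often. Hence $z_t\to0$ almost surely on this event. ∎

### B.2 Unreachability when $p<p_c$

Now $q<1$ and $q\delta<2$. Choose $a>\max(0,\delta-2)$ with $q(1+a/2)<1$, so that $\Lambda(-a)>0$. Take $V^-$ from Lemma A.3 with $\alpha=-a$ and $\epsilon<\Lambda(-a)$. Take $r$ small enough for this and for Lemma B.1 with $j=1$.

Fix a late time $s$, and let $\tau\ge s$ be the first time that is not $r$-good. Set $Y_t=h_t^aV_t^-$, which is within a factor two of $\theta_t^a$. For $s\le t<\tau$,
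$$\mathbb E_tY_{t+1}\ge(h_{t+1}/h_t)^a(1-C\omega_t^2)Y_t\ge(1+c\varphi_t)Y_t.$$
On $\{\tau>s\}$ the process $Y_{t\wedge\tau}$ is bounded. Summing the last inequality gives
$$\sum_t\varphi_t\,\mathbb E[\theta_t^a;\tau>t]<\infty.\tag{8}$$

Suppose $\mathbb P(\tau=\infty)>0$. Lemma B.1 and (7) give $\mathbb E[\theta_t^{-2};\tau>t]=O(1/\varphi_t)$. By Markov's inequality, for some $c>0$ the event $\{\tau>t,\ \theta_t^2\ge c\varphi_t\}$ has probability at least $\frac12\mathbb P(\tau=\infty)$ for every $t\ge s$. The sum in (8) is then at least $c'\sum\varphi_t^{1+a/2}=\infty$, a contradiction.

So, almost surely, infinitely many times are not $r$-good. Lemma A.4 shows that $U$ is unreachable, which completes the proof of Theorem 3.2. ∎

## C Proofs for the Weight Norm

**Proof of Theorem 4.1.** By Lemma A.4, $|z_t|+\theta_t\to0$ almost surely on convergence. Almost sure convergence always admits a deterministic rate. So there is a sequence $r_t\downarrow0$ such that, almost surely on convergence, every late time $t$ is $r_t$-good.

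Let $\tau\ge s$ be the first time $t$ that is not $r_t$-good. As $s\to\infty$, the events $\{\tau=\infty\}$ increase to the convergence event, up to a null set. It thus suffices to fix $s$ with $\mathbb P(\tau=\infty)>0$ and condition on this event.

Put $u_j(t)=\mathbb E[\rho_t^{2j};\tau>t]$. Since $r_t\to0$, Lemmas A.3 and B.1 apply from some time $s'$ onward, for any given $j$ and $\epsilon$.

The contribution of stopped runs is negligible. Indeed, $\rho_\tau^{2j}\mathbf 1_{\{s'<\tau\le t\}}/\Sigma_t^j$ tends to zero pointwise, and it is uniformly integrable by Lemma B.1 with $j+1$. Summing both sides of (6) and letting $\epsilon\to0$ gives
$$u_j(t)=\Lambda(2j)\sum_{s\le i<t}h_i^2u_{j-1}(i)+o(\Sigma_t^j).$$
We have $u_0(t)\to\mathbb P(\tau=\infty)$. Induction and (7) now yield
$$\frac{u_j(t)}{\Sigma_t^j}\to\mathbb P(\tau=\infty)\prod_{i=0}^{j-1}(\kappa+2i\sigma^2).$$

The products are the moments of $\sigma^2\chi^2_\delta$, and they determine this law. Hence $\rho_t^2/\Sigma_t$ converges to it conditionally on $\{\tau>t\}$, and so also conditionally on $\{\tau=\infty\}$. On that event, (7) gives $\rho_t^2/\Sigma_t\sim2\varphi_t|W_t|^2/\eta_t^2$. ∎

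**Proof of Corollary 4.2.** We have the exact identity
$$|X_{i+1}|^2-|X_i|^2=h_i^2\big(|O_i|^2-2(1-\varphi_i)\langle W_i,O_i\rangle/\eta_i\big).$$
By (4), $|O_i|^2=\min(m,n)$ at all late times, almost surely on convergence. Sum over $i<t$, divide by $\Sigma_t$ and apply Theorem 4.1. ∎

**Proof of Proposition 4.3.** Apply Lemma A.2 to a linear function $\Phi$. At good times, $V_t=\Phi(X_t)+O(h_t)$. Its increments are $O(h_t)$, with conditional mean
$$-h_t\big(\Phi(\mu(0))+O(|z_t|+\theta_t+\omega_t)\big).$$
Form the martingale that sums the centered increments at good times. We have $\sum_{i<t}h_i\sim h_t/\varphi_t$, and hence $\Sigma_t/(\sum_{i<t}h_i)^2=O(t^{-q})$. Azuma's inequality and Borel–Cantelli show that this martingale is $o(h_t/\varphi_t)$ almost surely.

On convergence, Lemma A.4 shows that all late times are good and that $\theta_t\to0$. Thus $\varphi_tX_t/h_t\to-\mu(0)$. The claim follows from $X_t/h_t=(1-\varphi_t)W_t/\eta_t$. ∎

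## D Every Effective Dimension Occurs

**Proof of Lemma 2.1.** Let $H=\nabla^2f(U)$. Reversing the sign of all the noise sends $\bar M_0$ to $-\bar M_0$ and $L_i-H$ to $H-L_i$. Since $\Psi$ is odd and $D\Psi$ is even,
$$\mu(0)=0,\qquad D\mu(0)=\mathsf AH,\qquad \mathsf A=(1-\beta)^{-1}\,\mathbb E\nabla^2\mathcal N(\bar M_0)\succeq0.\tag{9}$$

Let $A=P\mathsf AP$, viewed as an operator on $T$. Suppose $\langle w,Aw\rangle=0$ for some nonzero $w\in T$. Then $\nabla^2\mathcal N[w,w]$ vanishes on a subset of $T$ of positive measure, and by analyticity on all of $T\setminus\mathcal Z$. Almost every line in $T$ with direction $w$ misses $\mathcal Z$, and $\mathcal N$ would be affine on such a line. This is impossible for a norm. Hence $A\succ0$, and $J=AH$ has positive eigenvalues. ∎

**Proof of Theorem 3.1(a).** We construct a family of problems on which $\sigma$ is constant and $\kappa$ is a nonconstant affine function of one parameter.

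*Step 1: choice of $U$.* We use the following theorem of James [24]. A norm in dimension at least three comes from an inner product if every hyperplane $T$ through the origin admits $w\ne0$ with $\mathcal N(x+aw)\ge\mathcal N(x)$ for all $x\in T$ and $a\in\mathbb R$.

By convexity and continuity, this inequality holds whenever $w$ is orthogonal to $\Psi(T\setminus\mathcal Z)$. Since $\mathcal N$ is not Euclidean, we can choose $U$ so that $\Psi(T\setminus\mathcal Z)$ spans $\mathcal E$.

*Step 2: the family.* Let $g$ be a centered nondegenerate Gaussian on $T$, conditioned on a large ball about the origin. Let $H\succ0$ be an operator on $T$. Let $K$ be an odd polynomial map from $T$ to the symmetric operators on $T$. Extend these operators by zero on $U$. For $x\in\mathbb R$, take
$$R_g=H+xK(g)+g\otimes U+U\otimes g.$$
The noise is bounded and symmetric. The loss $f=\langle W,HW\rangle/(2|W|^2)$ has exactly the minimizing directions $\pm U$, both nondegenerate. Moreover,
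$$\nabla\ell(U;g)=g,\qquad \nabla^2\ell(U;g)=H+xK(g)-g\otimes U-U\otimes g.$$
For $W$ near $U$, the map $g\mapsto P\nabla\ell(W;g)$ is $C^1$-close to the identity on the ball. This gives (A2), and Lemma 2.1 gives (A3).

By (9), $v$ is the normal to $\mathsf AT$. Hence $v$, $\Gamma$ and $\sigma$ do not depend on $H$, $K$ or $x$. The operator $S=S_H$ does not depend on $K$ or $x$. The vector $b$ is affine in $x$, with a slope that does not depend on $H$.

To compute $\mathcal H$, differentiate the frozen buffer twice in a direction $z$:
$$\langle z,\mathcal Hz\rangle=\mathbb E\big\langle v,\ D^2\Psi(\bar M_0)[\dot M,\dot M]+D\Psi(\bar M_0)\ddot M\big\rangle,$$
$$\dot M=\frac{Hz}{1-\beta}+\sum_{j\ge0}\beta^j\big(xK(g_{-j})z-\langle g_{-j},z\rangle U\big).$$
Since $D\Psi$ is even, only the deterministic part of $\ddot M$ contributes, and that part does not involve $x$. Since $D^2\Psi$ is odd, only the cross term between the two parts of $\dot M$ contributes.

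Thus $\kappa$ is affine in $x$. Let $u$ be the restriction of $\langle v,\Psi\rangle$ to $T$, which is not identically zero by Step 1. For two choices $H$ and $H'$, the slopes of $\kappa$ differ by
$$-\frac{2}{1-\beta}\sum_{j\ge0}\beta^j\,\mathbb E\operatorname{tr}\big(K(g_{-j})\,\nabla^2u(\bar M_0)\,\Delta\big),\qquad \Delta=HS_H-H'S_{H'}.\tag{10}$$
It suffices to make (10) nonzero with $\sigma>0$, since one of the two slopes is then nonzero.

We may check both properties for the untruncated Gaussian. Indeed, (4) holds uniformly in large truncation radii, as one sees by covering $T$ with unit balls and summing against the Gaussian tail. The integrands in (9) and (10) are therefore uniformly integrable. The Lipschitz bound in Lemma A.1 also gives $|\mathbb E[\bar O_0\otimes\bar O_j]|\le C\beta^{|j|}$ uniformly. Hence $\mathsf A$, $\Gamma$, $v$, $S_H$ and (10) converge to their Gaussian values as the radius grows.

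*Step 3: choice of the covariance.* For Gaussian noise, $\bar M_0$ and $\bar M_j$ have correlation $\beta^{|j|}$. Expanding in Hermite polynomials gives
$$\mathbb E[\bar O_0\otimes\bar O_0]\preceq\Gamma\preceq\frac{1+\beta}{1-\beta}\,\mathbb E[\bar O_0\otimes\bar O_0].\tag{11}$$
In particular, $\sigma^2\ge\mathbb E\,u(\bar M_0)^2>0$.

We now choose the covariance so that $P\Gamma P$ is not a multiple of $A$. Pick a unit $e\in T\setminus\mathcal Z$ with $P\nabla^2\mathcal N(e)P\ne0$. Let $\bar M_0=\zeta e+\epsilon Z$, where $\zeta$ is standard normal and $Z$ is an independent standard Gaussian on $T\cap e^\perp$. As $\epsilon\to0$, the following hold.

- By Fatou's lemma, $\operatorname{tr}A\to\infty$, since $\nabla^2\mathcal N(\zeta e)=\nabla^2\mathcal N(e)/|\zeta|$ and $\mathbb E|\zeta|^{-1}=\infty$.
- Gaussian integration by parts gives $(1-\beta)\langle e,Ae\rangle=\mathbb E[\zeta\langle\bar O_0,e\rangle]$, which stays bounded.
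- By (11), $\operatorname{tr}\Gamma$ stays bounded and $\liminf\langle e,\Gamma e\rangle\ge\mathcal N(e)^2>0$.

So $P\Gamma P$ and $A$ are not proportional for small $\epsilon$. Fix such a covariance.

*Step 4: the expression (10) is nonzero for some $H$, $H'$ and $K$.* Suppose that it always vanishes. Let $F$ be the symmetric part of $\nabla^2u\,\Delta$. This function is odd, and it lies in Gaussian $L^{3/2}$ by (4).

Take $K$ to be a constant symmetric operator times a Hermite polynomial of odd degree $k$ in the standardized noise. By Mehler's formula, the sum in (10) is the corresponding Hermite coefficient of $F$ multiplied by
$$\sum_{j\ge0}\beta^j\big(\beta^j\sqrt{1-\beta^2}\big)^k>0.$$
All Hermite coefficients of $F$ therefore vanish. Polynomials are dense in the dual space $L^3$, so $F=0$ on $T\setminus\mathcal Z$.

Introduce
$$\hat H=A^{1/2}HA^{1/2},\quad \hat S=A^{-1/2}S_HA^{-1/2},\quad \hat\Gamma=A^{-1/2}P\Gamma PA^{-1/2},\quad N=A^{-1/2}\nabla^2u\,A^{-1/2}.$$
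Then $\hat H\hat S+\hat S\hat H=\hat\Gamma$. The identity $F=0$ says that the symmetric part of $N\hat H\hat S$ does not depend on $\hat H$. For $\hat H=I+tE$ with $E$ symmetric,
$$\hat H\hat S=\tfrac12\hat\Gamma+\tfrac t4(E\hat\Gamma-\hat\Gamma E)+O(t^2).$$
So $N$ commutes with every skew operator of the form $E\hat\Gamma-\hat\Gamma E$.

Take an orthonormal eigenbasis $(e_i)$ of $\hat\Gamma$. These skew operators include $e_i\otimes e_j-e_j\otimes e_i$ whenever $e_i$ and $e_j$ have different eigenvalues. The symmetric operator $N$ therefore acts as a scalar on each such plane. By Step 3, $\hat\Gamma$ has at least two distinct eigenvalues, so these pairs connect the whole basis. Hence $N$ is scalar, which means $\nabla^2u(M)=c(M)A$.

Homogeneity gives $\nabla^2u(M)M=-\nabla u(M)$ and $\langle\nabla u(M),M\rangle=0$. Thus $c(M)\langle M,AM\rangle=0$, so $c=0$ and $\nabla u=0$. The odd function $u$ is then constant on the connected set $T\setminus\mathcal Z$, and so it vanishes. This contradicts Step 1.

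*Step 5: conclusion.* Varying $x$ now gives every real value of $\delta$. The sample losses are even in $W$, so $\delta$ is the same at $-U$. If $\delta\le2$, Theorem 3.2 shows that both directions are unreachable under constant decay. It also shows that they are attracting under scaled decay when $p>1/2$.

Finally, $f(W)$ is comparable to $|PW|^2/|W|^2$. The proof of Lemma A.4 uses only the smallness of this ratio, and it applies near both $U$ and $-U$. A run with small $\limsup f(W_t)$ therefore eventually takes small relative steps, and so remains near just one of the two directions. Under constant decay this has probability zero. ∎

**Proof of Theorem 3.1(b).** Write $\mathcal N(M)=|B_0M|$ with $B_0\succ0$. The substitution $W=B_0W'$ reduces the problem to $\Psi(M)=M/|M|$.

In that case $\langle U+z,\mu(z)\rangle=0$ for all small $z$. It follows that $v=U$, $\sigma=0$ and $\mathcal H=-(J+J^\top)$. Therefore
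$$-\operatorname{tr}(S\mathcal H)=\operatorname{tr}\Gamma=1+2\sum_{j\ge1}\mathbb E\langle\bar O_0,\bar O_j\rangle.$$
We also have $\langle U,D\Psi(\bar M_j)w\rangle=\langle U,w\rangle/|\bar M_j|$ and $L_iU=-g_i$, so
$$\langle U,b\rangle=-\sum_{j\ge1}\mathbb E\frac{\langle\bar M_j-\beta^j\bar M_0,\bar O_0\rangle}{|\bar M_j|}.$$
Substituting into (2) gives
$$\kappa=1+2\sum_{j\ge1}\beta^j\,\mathbb E\frac{|\bar M_0|}{|\bar M_j|}>0.$$
Hence $\delta=\infty$ and $p_c=0$ under both rules, and Theorem 3.2 applies. ∎
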